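\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\def\bx{\bm{x}}
\def\by{\bm{y}}
\def\bu{\bm{u}}
\def\bs{\bm{s}}
\def\Q{\mathrm{Q}}
\def\E{\mathbb{E}}
\def\cE{\mathcal{E}}
\def\cB{\mathcal{B}}
\def\cR{\mathcal{R}}
\def\cF{\mathcal{F}}
\def\D{\,\mathrm{d}}
\def\Var{\operatorname{Var}}

\begin{document}

\title{Particle annihilation by clustering and random matching:\\ Sharp error bounds and a critical cluster size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given $P$ positive and $M$ negative particles of weights $\pm1/N$ in $[0,1]^d$, the SPADE algorithm of Shao and Xiong forms rectangular clusters and removes randomly matched pairs from each. Its error was claimed to be $O(N^{-1/2})$ times the Hardy--Krause variation of the test function. We show that this bound fails for every $d\ge2$, and determine what clustering and random matching can achieve. Fix $d\ge2$, let $P,M\asymp N$, and draw the particles independently from two smooth positive densities whose log-ratio has nowhere vanishing first partial derivatives. Consider all schemes that remove a fixed feasible fraction of the particles and use clusters with at least $n\ge\log^2N$ particles of each sign. The schemes may depend on the data and on the densities. Their optimal root-mean-square error has order $(n/N)^{2/d}$ for $CN^{2/(d+2)}\le n\le cN$, and order $N^{-1/2}(n/N)^{1/(2d)}$ for $n\le cN^{2/(d+2)}$. It therefore jumps by a power of $N$ when the cluster size changes by a constant factor. In the same setting the error of SPADE is at least of order $N^{-1/(d+1)}$, and this is its exact rate for product densities. A linear program that does not use the densities attains the smaller rate up to a logarithm when $n=o(N^{2/(d+2)})$. An example with explicit constants shows that the curse of dimensionality already occurs for a linear test function.
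\end{abstract}

\tableofcontents

\section{Introduction}

Let $\mathcal X=(\bx_1,\dots,\bx_P)$ and $\mathcal Y=(\by_1,\dots,\by_M)$ be positive and negative particles in $\Q=[0,1]^d$. They represent the signed measure
\begin{equation}
\mu=\frac1N\Big(\sum_{i=1}^P\delta_{\bx_i}-\sum_{i=1}^M\delta_{\by_i}\Big),
\end{equation}
where the normalizing integer $N$ is usually $P+M$ or $P-M$. Particle annihilation (PA) deletes $N_A$ particles of each sign and leaves a signed measure $\nu$. One wants $N_A$ to be large and the error
\begin{equation}
\cE(f)=\int f\D\mu-\int f\D\nu
\end{equation}
to be small. This operation controls the number of particles in simulations with a sign problem, such as those of the Wigner dynamics \cite{XS,HSZ}.

The SPADE algorithm of Shao and Xiong \cite{SX} splits $\Q$ into bins until the unnormalized star discrepancy of each species in each bin is at most $\vartheta\sqrt N$. It then removes randomly matched pairs bin by bin. Under the further hypothesis that no bin holds more than $\gamma\sqrt N$ pairs, \cite[Theorem 1]{SX} asserts that
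\begin{equation}\label{claim}
|\cE(f)|\le H_0(\vartheta,\gamma)\,N^{-1/2}\,V(f),
\end{equation}
where $V(f)$ is the Hardy--Krause variation and $H_0$ does not depend on $d$.

The bound \eqref{claim} is false for $d\ge2$. Take $N=4r^2$ and $\vartheta=\gamma=1/2$, and cut $\Q$ into $2r$ slabs along the second coordinate. In each slab put $r$ positive particles on $\{x_1=1\}$ and $r$ negative ones on $\{x_1=0\}$. Both hypotheses hold, since a star discrepancy is at most $1$. All particles are removed, so $f(\bx)=x_1$ has $\cE(f)=1/2$ and $V(f)=1$. The same example contradicts the bias bound in \cite[Theorem 2]{SX}. The faulty step is the additivity of $V$ over the bins in \cite[Lemma 1]{SX}. Additivity holds for the Vitali variation \cite{Owen}, but here $f$ has Hardy--Krause variation $1$ on every slab.

This example does not say how SPADE behaves on samples from smooth densities, or whether a better clustering would restore \eqref{claim}. The related estimates we know of are upper bounds. An analogue of \eqref{claim} was stated for the density estimator of Li, Yang and Wong \cite{LYW}, on which SPADE is modelled. For that estimator, Lei, Qu, Shao and Xiong \cite{LQSX} later proved a bound with the number of bins as an extra factor. Huang, Shao and Zhang \cite{HSZ} bounded the bias of PA on a uniform mesh in $L^2$. More can be done when particles are treated individually. Regional weight cancellation is unbiased if each weight is split according to a known density \cite{BMZ}, and two samples from a common law can be thinned to polylogarithmic discrepancy \cite{SV}. Those methods lie outside the class studied here, in which the matching inside each cluster is uniformly random.

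We find the optimal error in this class for independent samples from smooth, positive, nondegenerate densities. It is governed by the number $n$ of particles per cluster, and it changes abruptly at
\[
n\asymp N^{2/(d+2)}.
\]
In a cubic cluster of side $h=(n/N)^{1/d}$, the centroids of the two species differ by a systematic amount of order $h^2$ and a random amount of order $h/\sqrt n$. When $nh^2$ is large, no choice of clusters can hide the systematic part, even with full knowledge of the particles and the densities. When $nh^2$ is small, the bias can be cancelled exactly, for all test functions at once, by leaving a small proportion of the clusters untouched. The size $\sqrt N$ used in \cite{SX} is above the threshold for every $d\ge3$.

The lower bounds use the log-ratio of the two densities as a test function, because its systematic errors have the same sign in all bins. The exact cancellation uses the complex Riesz product of Salem and Zygmund \cite{SZ}. The exponent $2/d$ is familiar from quantization \cite{GL}, and the slow decay of the bias of inexact matching is known in statistics from the work of Abadie and Imbens \cite{AI}. To our knowledge the threshold, the lower bounds over all data-dependent clusterings, and the rate of SPADE are new.

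Section \ref{sec:not} fixes the notation and Section \ref{sec:main} states the results. Section \ref{sec:clu} bounds the bias from below and analyses SPADE. Section \ref{sec:mat} treats the variance of the matching and the removal of the bias. Section \ref{sec:ex} contains the high-dimensional example, and Section \ref{sec:con} discusses what remains open.

\section{Notations and definitions}\label{sec:not}

A {\bf bin} $R\subset\Q$ is a product of $d$ intervals. Its volume is $\lambda(R)$, its side lengths are $w_j(R)$, and its {\bf width} is $w(R)=\max_jw_j(R)$. It contains $P_R$ positive and $M_R$ negative particles, with empirical probability measures $\hat p_R$ and $\hat q_R$. We identify a density $p$ with its measure, write $p(f)=\int fp$, and let $p_R$ be $p$ conditioned on $R$. The subscript $k$ stands for the bin $\Q_k$, and $n_k=\min\{P_k,M_k\}$. The indicator function of $B$ is $\chi_B$.

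\begin{definition}
A {\bf cluster scheme} first selects disjoint bins $\Q_1,\dots,\Q_K$ and integers $0\le a_k\le n_k$. The selection may depend measurably on the particles and on auxiliary randomness, and the bins need not cover $\Q$. The scheme then deletes a uniformly random set of $a_k$ positive particles and a uniformly random set of $a_k$ negative particles from each $\Q_k$, all independently. Thus $N_A=\sum_ka_k$. The scheme has {\bf cluster size at least $n$} if $n_k\ge n$ for every selected bin.
\end{definition}

Let $\cF$ be the $\sigma$-field of the particles and the selection. The {\bf bias} is
\begin{equation}\label{bias}
\cB(f)=\E[\cE(f)\mid\cF]=\frac1N\sum_{k:\,a_k>0}a_k(\hat p_k-\hat q_k)(f).
\end{equation}
Given $\cF$, the number of positive particles deleted from $\Q_k\cap B$ is hypergeometric. With $\varphi=\hat p_k(B)$, its variance is
\begin{equation}\label{hyper}
a_k\varphi(1-\varphi)\frac{P_k-a_k}{P_k-1}\le\frac{a_k}4,
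\end{equation}
read as $0$ when $P_k\le1$. The same holds for the negative particles.

\begin{definition}\label{def:spade}
Fix $\vartheta>0$ and an integer $m\ge2$. {\bf SPADE} \cite{SX} starts from $\Q$ and splits a bin $R$ whenever
\begin{equation}\label{stop}
\max\{P_RD^*_+(R),\,M_RD^*_-(R)\}>\vartheta\sqrt N.
\end{equation}
Here $D^*_\pm(R)$ are the star discrepancies of the two species in $R$ after rescaling $R$ to $\Q$. A split cuts one side at one of the fractions $1/m,\dots,(m-1)/m$ of its length. The {\bf gap rule} of \cite{SX} takes a cut that maximizes $|(\hat p_R-\hat q_R)(B)|$, where $B$ is the lower piece. Every final bin is selected, with $a_k=n_k$.
\end{definition}

Test functions are left-continuous in each variable and have finite Hardy--Krause variation $V(f)$, anchored at $\bm1$. We use two results of Aistleitner and Dick \cite[Theorems 1 and 3]{AD}. The first is the Koksma--Hlawka inequality for a probability measure $\pi$ and an empirical probability measure $\hat\pi$ on $\Q$:
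\begin{equation}\label{KH}
|(\hat\pi-\pi)(f)|\le V(f)\sup_{\bu}|(\hat\pi-\pi)([\bm0,\bu])|.
\end{equation}
The second, after a reflection, says that $f=f(\bm1)+\int\chi_{[\bm0,\bu]}\D\zeta(\bu)$ for a signed measure $\zeta$ of total variation $V(f)$. Since $\cE(1)=0$ and $V(\chi_{[\bm0,\bu]})\le1$, Minkowski's inequality shows that the {\bf risk} of a scheme satisfies
\begin{equation}\label{risk}
\cR:=\sup_{V(f)\le1}\big(\E\,\cE(f)^2\big)^{1/2}=\sup_{\bu\in\Q}\big(\E\,\cE(\chi_{[\bm0,\bu]})^2\big)^{1/2}.
\end{equation}
The expectation is over the particles and the scheme.

\section{Statement of main theorems}\label{sec:main}

We work with two assumptions.

\medskip
\noindent{\bf (A1) Sampling.} The dimension $d\ge2$ is fixed. The particles are independent, with $\bx_i\sim p$ and $\by_i\sim q$ for strictly positive densities $p,q\in C^d(\Q)$. As $N\to\infty$, $P/N\to\kappa_+$ and $M/N\to\kappa_-$ with $0<\kappa_\pm<\infty$.

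\medskip
\noindent{\bf (A2) Nondegeneracy.} The function $\ell=\log(p/q)$ satisfies $\partial_j\ell\ne0$ throughout $\Q$, for each $j$.

\medskip
Except in Theorem \ref{thm:curse} and its proof, $N$ is sufficiently large. The positive constants $c,C$, and those implied by $\asymp$, may depend on $d,p,q,\kappa_\pm$ and on the fixed parameters $\alpha,\vartheta,m$. Put
\[
\alpha^*=\int_\Q\min\{\kappa_+p,\kappa_-q\}\D\bx.
\]
Any schemes with $\cR\to0$ satisfy $\limsup\E N_A/N\le\alpha^*$. Indeed, they delete equally many particles of the two signs, up to $o(N)$ in mean, from each cube of a fixed mesh, and the mesh may be arbitrarily fine.

For $0<\alpha<\alpha^*$, let $\cR^*(N,n)$ be the infimum of $\cR$ over all cluster schemes with cluster size at least $n$ and $\E N_A\ge\alpha N$. These schemes may depend on $p$ and $q$.

\begin{theorem}[Optimal error and the critical cluster size]\label{thm:main}
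Assume (A1) and (A2), and fix $0<\alpha<\alpha^*$. There are constants $c_0,\gamma_0,\gamma_1>0$ such that, uniformly for $\log^2N\le n\le c_0N$,
\begin{equation}
\cR^*(N,n)\asymp
\begin{cases}
(n/N)^{2/d}, & n\ge\gamma_1N^{2/(d+2)},\\[2pt]
N^{-1/2}(n/N)^{1/(2d)}, & n\le\gamma_0N^{2/(d+2)}.
\end{cases}
\end{equation}
Both orders are attained by schemes with $a_k=n_k$ in every selected bin. In the second case the scheme also satisfies $\E\,\cE(f)=0$ for every bounded measurable $f$.
\end{theorem}

As $n$ decreases through the critical window, the error falls from order $N^{-2/(d+2)}$ to order $N^{-(d+3)/(2d+4)}$. For $d\ge3$, the rate $N^{-1/2}$ in \eqref{claim} is missed by a power of $N$ above the window and beaten by a power of $N$ below it. For these $d$, clusters of size $n\asymp\sqrt N$ give the rate $N^{-1/d}$ at best. The stopping rule \eqref{stop} loses somewhat more.

\begin{theorem}[Convergence rate of SPADE]\label{thm:spade}
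Fix $\vartheta>0$ and $m\ge2$.
\begin{itemize}
\item[(a)] Assume (A1) and (A2). With probability at least $1-N^{-4}$, SPADE satisfies $\cB(\ell)\ge cN^{-1/(d+1)}$, however it chooses among the cuts of Definition \ref{def:spade}. In particular $\cR\ge cN^{-1/(d+1)}$.
\item[(b)] If in addition $p$ and $q$ are product densities, then the gap rule gives $\cR\asymp N^{-1/(d+1)}$.
\item[(c)] For $d\ge4$ there are analytic product densities satisfying (A1), but not (A2), for which the gap rule gives $|\cB(x_1)|\ge c$ with probability at least $1-N^{-4}$.
\end{itemize}
\end{theorem}

The unbiased scheme in Theorem \ref{thm:main} uses $p/q$. One can do without it by replacing the local tests \eqref{stop} with a global constraint. Divide $\Q$ into $L^d$ congruent cubes, fix $\tau>0$, and solve
\begin{equation}\label{LP}
\max_{0\le t_k\le1}\ \sum_kt_kn_k\quad\text{subject to}\quad\Big|\sum_kt_kn_k(\hat p_k-\hat q_k)([\bm0,\bu])\Big|\le\tau\quad\text{for all }\bu\in\Q.
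\end{equation}
Cubes with $n_k=0$ are omitted. This is a linear program with at most $2(P+M+1)^d$ distinct discrepancy constraints. Round each $t_kn_k$ independently to a neighbouring integer $a_k$ with mean $t_kn_k$. The idea of maximizing the number of pairs under balance constraints comes from cardinality matching \cite{ZPR}.

\begin{theorem}[Annihilation via bounding a global discrepancy]\label{thm:LP}
For arbitrary particles in any dimension, the scheme \eqref{LP} satisfies
\begin{equation}\label{cert}
\big(\E[\cE(f)^2\mid\mathcal X,\mathcal Y]\big)^{1/2}\le\frac{\tau+\sqrt{\min\{P,M\}}}N\,V(f).
\end{equation}
Assume (A1), let $N/L^d\ge\log^2N$ and $N/L^{d+2}\to0$, and take $\tau=\sqrt{N/L}\,\log N$. Then
\[
\E N_A/N\to\alpha^*\qquad\text{and}\qquad\cR\le C(NL)^{-1/2}\log N.
\]
\end{theorem}

The finest permitted mesh gives $\cR\le CN^{-1/2-1/(2d)}(\log N)^{1+1/d}$. Our last result has explicit constants, allows $d$ to grow, and puts no restriction on the sizes of the clusters. It concerns $f_1(\bx)=x_1+\dots+x_d$, the first test function in the experiments of \cite{SX}.

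\begin{theorem}[Curse of dimensionality for a linear function]\label{thm:curse}
Let $d\ge2$ and $P,M\ge1$. Draw the particles independently from $p\propto\exp(f_1/\sqrt d)$ and $q\equiv1$. Put $N_{tot}=P+M$ and $\Gamma=(2d+1)\log(dN_{tot}^3)$. With probability at least $1-3/N_{tot}$, every selection of $K\ge1$ bins and of the numbers $a_k$ satisfies, for all $0<\varepsilon<1$,
\begin{equation}\label{curse}
\cB(f_1)\ge\frac{\sqrt d}N\left[\frac{(1-\varepsilon)N_A}{12+1/d}\Big(\frac{N_A}{2KM}\Big)^{2/d}-\frac{7K\Gamma}\varepsilon\right].
\end{equation}
These densities satisfy $\int\min\{p,q\}\ge0.85$. Deleting a prescribed number $N_A$ of random pairs, with no clustering, has mean error at most $\sqrt d\,N_A/(12N)$ for $f_1$.
\end{theorem}

Suppose $d\to\infty$ and $N_A/M$ is bounded below. If $\log K=o(d)$ and $K\Gamma=o(N_A)$, then \eqref{curse} says that the best clustering has asymptotically no smaller bias than no clustering at all.

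For fixed $d$ and $N_A\asymp N_{tot}\asymp N$, the same inequality gives $\cB(f_1)\ge cK^{-2/d}$ whenever $K\le c(N/\log N)^{d/(d+2)}$. So in this example, mixing small and large clusters can lower the critical number $N^{d/(d+2)}$ of clusters by at most a logarithmic factor.

\section{Clustering and lower bounds for the bias}\label{sec:clu}

Assumption (A1) holds throughout this section. Since the bins depend on the particles, we need estimates that hold for all bins simultaneously.

\subsection{Local estimates}

With suprema taken over bins $B\subset R$, define
\begin{align*}
\Delta(R)&=\sup_{B}\big(|P_B-Pp(B)|+|M_B-Mq(B)|\big),\\
\eta(R)&=\sup_{B}\big(|(\hat p_R-p_R)(B)|+|(\hat q_R-q_R)(B)|\big).
\end{align*}
The concentration and symmetrization inequalities used below can be found in \cite{BLM}.

\begin{lemma}[Fluctuations of the counts]\label{lem:count}
There is an event $G$ of probability at least $1-N^{-4}$ on which every bin satisfies
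\begin{equation}\label{G}
\Delta(R)\le C\big(\sqrt{N\lambda(R)\log N}+\log N\big).
\end{equation}
Moreover, each fixed bin with $N\lambda(R)\ge1$ satisfies
\begin{equation}\label{fourth}
\E\,\Delta(R)^4\le C(N\lambda(R))^2.
\end{equation}
\end{lemma}

\begin{proof}
Consider first the bins $B$ with corners in $N^{-1}\mathbb Z^d$. Up to null sets there are at most $(N+1)^{2d}$ of them. Bernstein's inequality and a union bound show that, with probability at least $1-N^{-4}$, both counts in each of them deviate from their means by at most $C(\sqrt{N\lambda(B)\log N}+\log N)$. Any bin lies between two such bins whose volumes differ by at most $4d/N$, so the estimate extends to all bins. It is increasing in the volume, which gives \eqref{G}.

For \eqref{fourth}, symmetrization replaces $P_B-Pp(B)$ by $\sum_i\epsilon_i\chi_B(\bx_i)$, with independent random signs $\epsilon_i$. Fix the particles. The sum over $B$ is a signed combination of $2^d$ rectangular partial sums of the signs in $R$. Cairoli's maximal inequality \cite{Cai} bounds the fourth moment of the largest such partial sum by $(4/3)^{4d}$ times that of the full sum, which is at most $3P_R^2$. Finally $\E P_R^2\le C(N\lambda(R))^2$. The negative particles are treated in the same way.
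\end{proof}

The functions $\log p$ and $\log q$ are Lipschitz. Hence, on a bin of positive volume, the densities of $p_R$ and $q_R$ with respect to the uniform law on $R$ lie in $[c,C]$ and equal $1+O(w(R))$. In particular
\begin{equation}\label{ratio}
\Big|\frac{\mathrm dq_R}{\mathrm dp_R}-1\Big|\le Cw(R).
\end{equation}
For a bin $B\subset R$ we also have
\begin{equation}\label{ident}
P_R|(\hat p_R-p_R)(B)|=\big|P_B-Pp(B)-p_R(B)(P_R-Pp(R))\big|\le2\Delta(R),
\end{equation}
and likewise for the negative particles. Therefore, on $G$ and uniformly over bins with $N\lambda(R)\ge\log^{3/2}N$,
\begin{gather}
P_R=(1+o(1))\kappa_+Np(R),\qquad M_R=(1+o(1))\kappa_-Nq(R),\label{counts}\\
\eta(R)\le\frac{C\Delta(R)}{N\lambda(R)}\le C\sqrt{\frac{\log N}{N\lambda(R)}}.\label{eta}
\end{gather}
On $G$, every bin has $P_R\le C(N\lambda(R)+\log N)$. So a bin with $P_R\ge n\ge\log^2N$ satisfies
\begin{equation}\label{big}
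\lambda(R)\ge cn/N,\qquad w(R)\ge\lambda(R)^{1/d}\ge c(n/N)^{1/d},
\end{equation}
and \eqref{counts} and \eqref{eta} apply to it.

The next lemma shows that the systematic errors of different clusters cannot cancel.

\begin{lemma}[Local bias of the log-ratio]\label{lem:J}
Under (A2), every bin of positive volume that contains both species satisfies
\[
(\hat p_R-\hat q_R)(\ell)\ge c\,w(R)^2-Cw(R)\eta(R).
\]
\end{lemma}

\begin{proof}
Since $p_R=e^\ell q_R/q_R(e^\ell)$,
\[
(p_R-q_R)(\ell)=\frac1{2q_R(e^\ell)}\iint(\ell(\bx)-\ell(\by))\big(e^{\ell(\bx)}-e^{\ell(\by)}\big)\D q_R(\bx)\D q_R(\by)\ge c\Var\ell(U),
\]
where $U$ is uniform on $R$. Let $j$ be the direction of the longest side. Conditioning on the other coordinates of $U$ gives $\Var\ell(U)\ge\min|\partial_j\ell|^2\,w(R)^2/12$.

The variation of $\ell$ on $R$ is at most $\sum_{\emptyset\ne J\subset\{1,\dots,d\}}\|\partial_J\ell\|_\infty\prod_{j\in J}w_j(R)\le Cw(R)$. By \eqref{KH} applied on $R$, passing to the empirical measures costs at most $Cw(R)\eta(R)$.
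\end{proof}

\subsection{Bias under arbitrary clustering}

From now on write
\begin{equation}
h=(n/N)^{1/d},\qquad\Lambda=nh^2=Nh^{d+2}=\big(n/N^{2/(d+2)}\big)^{(d+2)/d}.
\end{equation}
The uniform estimate \eqref{G} alone would locate the threshold only up to a logarithm. To avoid this loss, we add up the possible gains from unusual bins over all shapes and positions.

\begin{proposition}[Large clusters are biased]\label{prop:bias}
Assume (A2). There is a constant $\Lambda_1$ such that, if $n\ge\log^2N$ and $\Lambda\ge\Lambda_1$, every scheme with cluster size at least $n$ and $\E N_A\ge\alpha N$ satisfies $\E\,\cE(\ell)\ge ch^2$.
\end{proposition}

\begin{proof}
Work on $G$, where $a_k\le CN\lambda(\Q_k)$. For $x\ge0$ and $y>0$ we have $x\le y+x^4/y^3$. Apply this to the error term in Lemma \ref{lem:J}, with $y$ equal to half the main term. By \eqref{eta} and \eqref{big},
\begin{equation}\label{pen}
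N\cB(\ell)\ge ch^2N_A-C\sum_k\frac{\Delta(\Q_k)^4}{(N\lambda(\Q_k))^3\,w(\Q_k)^2}.
\end{equation}

Say that a bin has shape $\bs\in\mathbb Z_{\ge0}^d$ if $2^{-s_j-1}<w_j\le2^{-s_j}$ for all $j$, and put $|\bs|=\sum_js_j$. A bin of shape $\bs$ is contained in one of the $2^{|\bs|}$ fixed bins
\[
R_{\bs,\bm i}=\Q\cap\prod_{j=1}^d\big[i_j2^{-s_j},(i_j+2)2^{-s_j}\big],\qquad0\le i_j<2^{s_j}.
\]
Each of these has volume between $2^{-|\bs|}$ and $2^{d-|\bs|}$, so it contains at most $4^d$ disjoint bins of shape $\bs$. By \eqref{big}, only shapes with $2^{|\bs|}\le Ch^{-d}$ occur. Since $\Delta$ is monotone under inclusion, the sum in \eqref{pen} is at most $C\Xi$, where
\[
\Xi=\sum_{\bs:\,2^{|\bs|}\le Ch^{-d}}\ \sum_{\bm i}\frac{4^{\min_js_j}\,\Delta(R_{\bs,\bm i})^4}{(N2^{-|\bs|})^3}.
\]
This random variable does not depend on the scheme.

Among the shapes with $|\bs|=v$, at most $(r+1)^d$ have $v-d\min_js_j=r$. Hence
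\[
\sum_{|\bs|=v}4^{\min_js_j}\le\sum_{r\ge0}(r+1)^d4^{(v-r)/d}\le C4^{v/d}.
\]
Now \eqref{fourth} gives
\[
\E\,\Xi\le\frac CN\sum_{v:\,2^v\le Ch^{-d}}4^{v(1+1/d)}\le\frac C{Nh^{2d+2}}=\frac{CNh^2}{\Lambda^2}.
\]
Outside $G$ we have $|\cB(\ell)|\le C$ and $N_A\le CN$. Thus
\[
\E\,\cE(\ell)\ge c\alpha h^2-Ch^2\Lambda^{-2}-CN^{-4}.
\]
Since $h^2\ge1/N$, the claim follows for large $\Lambda_1$.
\end{proof}

\subsection{Bias under sequential clustering}

Put $h_*=N^{-1/(2d+2)}$. We first show that the stopping rule cannot produce small bins.

\begin{lemma}[Bins produced by SPADE]\label{lem:stop}
On $G$, every bin $R$ that occurs during SPADE satisfies
\[
\lambda(R)w(R)\ge cN^{-1/2},\qquad w(R)\ge ch_*,\qquad\eta(R)\le CN^{-1/4}\sqrt{\log N}=o(h_*).
\]
Moreover $N_A\ge cN$.
\end{lemma}

\begin{proof}
The law $p_R$ is within $Cw(R)$ of the uniform law in total variation. So \eqref{ident} gives
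\[
P_RD_+^*(R)\le2\Delta(R)+CP_Rw(R)\le C\Delta(R)+CN\lambda(R)w(R),
\]
and the same bound holds for $M_RD^*_-(R)$. Suppose $\lambda(R)w(R)\le c_1N^{-1/2}$ with $c_1\le1$. As $\lambda(R)\le w(R)$, we get $\lambda(R)\le N^{-1/4}$, and so $\Delta(R)=o(\sqrt N)$. For small $c_1$, such a bin is not split.

A split reduces each of $\lambda$ and $w$ by a factor of at most $m$. This proves the first inequality. The second follows from $\lambda(R)\le w(R)^d$, and the third from $N\lambda(R)\ge c\sqrt N$ and \eqref{eta}. The final bins cover $\Q$, so \eqref{counts} gives $N_A\ge cN$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spade}]
We argue on $G$. Its complement contributes $O(N^{-4})$ to the first and second moments of the errors considered.

(a) By Lemmas \ref{lem:J} and \ref{lem:stop}, each final bin has $(\hat p_k-\hat q_k)(\ell)\ge ch_*^2$. Insert this and $N_A\ge cN$ into \eqref{bias}.

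(b) Write $\ell(\bx)=\sum_j\ell_j(x_j)$. Let $B$ be the lower piece of a permitted cut of $R$ in direction $j$. For product densities,
\[
(p_R-q_R)(B)=q_R(B)(1-q_R(B))\,\frac{q_B(e^{\ell_j})-q_{R\setminus B}(e^{\ell_j})}{q_R(e^{\ell_j})}.
\]
Here $c\le q_R(B)\le1-c$. The function $e^{\ell_j}$ is monotone with slope of order $1$, and the means of $x_j$ on the two pieces differ by an amount of order $w_j(R)$. Therefore
\begin{equation}\label{gap}
|(p_R-q_R)(B)|\asymp w_j(R).
\end{equation}
The empirical gap differs from this by at most $\eta(R)=o(w(R))$. So the gap rule always cuts a side of length at least $c_2w(R)$, for some fixed $c_2\in(0,1]$. By induction, every side of every bin is at least $c_2/m$ times its width.

In a final bin, apply \eqref{gap} to the longest side. An empirical gap is at most $D^*_+(R)+D^*_-(R)$, so
\[
cw(R)\le D^*_+(R)+D^*_-(R)\le\frac{C\sqrt N}{Nw(R)^d}.
\]
Hence $w(R)\le Ch_*$.

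Now fix $\bu$. The bins on which $\chi_{[\bm0,\bu]}$ is not constant lie within distance $Ch_*$ of the hyperplanes $\{x_j=u_j\}$. By \eqref{counts} they hold at most $CNh_*$ pairs. In each of them $|(\hat p_k-\hat q_k)([\bm0,\bu])|\le Ch_*$, by \eqref{ratio} and Lemma \ref{lem:stop}. The bias is thus at most $Ch_*^2$ in absolute value. By \eqref{hyper}, the conditional variance is at most $Ch_*/N\le Ch_*^4$. Now use \eqref{risk}.

(c) Take $q\equiv1$ and $p\propto(2+\sin(2\pi mx_1))\,e^{x_2+\dots+x_d}$. Suppose a bin $R$ has $w_1(R)=1$. The permitted cuts in direction $1$ separate whole periods of the sine, so their empirical gaps are at most $\eta(R)=o(N^{-1/6})$. On the other hand, since $d\ge4$, some $j\ge2$ has
\[
w_j(R)\ge\lambda(R)^{1/(d-1)}\ge cN^{-1/6},
\]
and \eqref{gap} holds in that direction. By induction, direction $1$ is never cut. In every final bin,
\[
(\hat p_k-\hat q_k)(x_1)=\frac12\int_0^1x\sin(2\pi mx)\D x+o(1)=-\frac1{4\pi m}+o(1).
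\]
Together with $N_A\ge cN$, this proves the claim.
\end{proof}

\section{Matching and removal of the bias}\label{sec:mat}

We keep assumption (A1). We first bound the noise of random matching from below, and then show that small clusters need incur no larger error.

\subsection{Variance of random matching}

\begin{proposition}[A lower bound for all cluster sizes]\label{prop:noise}
Assume (A2). Every scheme with cluster size at least $n\ge\log^2N$ and $\E N_A\ge\alpha N$ has $\cR\ge c\sqrt{h/N}$.
\end{proposition}

\begin{proof}
Put $\ell_0=\log(\kappa_-/\kappa_+)$. By (A2) the set $\{\ell=\ell_0\}$ is null. Choose $\epsilon>0$ so that $S=\{|\ell-\ell_0|\le\epsilon\}$ has $\kappa_-q(S)<\alpha/4$. Choose $\rho>0$ so that $\ell$ oscillates by at most $\epsilon/2$ on bins of width at most $\rho$.

Call a selected bin type 1 if its width exceeds $\rho$. Among the others, call it type 2 if it lies in $S$ and type 3 otherwise. Let $A_i$ be the number of pairs deleted from bins of type $i$. We have $\E A_2\le Mq(S)\le\alpha N/4$ and $\E[N_A\chi_G]\ge3\alpha N/4$. So $\E[A_i\chi_G]\ge\alpha N/4$ for $i=1$ or $i=3$.

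Suppose this holds for $i=1$. On $G$, Lemma \ref{lem:J} with \eqref{eta} and \eqref{big} gives
\[
N\cB(\ell)\ge c\rho^2A_1-CN/\sqrt{\log N}.
\]
Hence $\cR\ge c$, which is more than we need.

Suppose it holds for $i=3$. On a bin of type 3, $\ell-\ell_0$ has constant sign and absolute value at least $\epsilon/2$. On $G$, \eqref{counts} therefore gives $\max\{P_k,M_k\}\ge e^{\epsilon/3}a_k$. Let $j$ be the direction of the longest side, and let $u$ lie in the middle third of that side. By \eqref{eta}, the fraction of either species in $\Q_k$ with $x_j\le u$ lies in $[c,1-c]$. For the more numerous species, the variance \eqref{hyper} is then at least $ca_k$. The deleted sets are independent given $\cF$, so on $G$,
\[
\sum_{j=1}^d\int_0^1\Var\big(N\cE(\chi_{\{x_j\le u\}})\mid\cF\big)\D u\ge c\sum_{\text{type 3}}a_kw(\Q_k)\ge chA_3.
\]
Taking expectations yields $dN^2\cR^2\ge chN$.
\end{proof}

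\subsection{Unbiased selection of clusters}

We want to accept a cluster with a probability that depends on its positive particles, in such a way that each of them has law $q_k$ after acceptance. With $g=\mathrm dq_k/\mathrm dp_k-1$, the weights $\prod_i(1+g(\bx_i))$ and $1+\sum_ig(\bx_i)$ both produce this marginal. Neither is uniformly bounded when $P_k\|g\|_\infty^2\asymp1$, so rescaling them into probabilities would reject most clusters. The complex product of \cite{SZ} avoids this.

\begin{lemma}[An acceptance probability with a prescribed marginal]\label{lem:riesz}
Let $X_1,\dots,X_r$ be independent with law $\pi$, and let $g$ be a real function with $\pi(g)=0$. Suppose $0<\sigma\le1/2$ and $\sqrt r\,\|g\|_\infty\le\sigma$. Define
\begin{equation}\label{t}
t=\frac1{1+2\sigma}\left[1+\sigma\operatorname{Im}\prod_{j=1}^r\Big(1+\frac{\mathrm i\,g(X_j)}\sigma\Big)\right].
\end{equation}
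Then $\frac{1-2\sigma}{1+2\sigma}\le t\le1$. For every bounded measurable $f$ and every $j$,
\[
\E t=\frac1{1+2\sigma},\qquad\E[t\,f(X_j)]=\frac{\pi((1+g)f)}{1+2\sigma}.
\]
\end{lemma}

\begin{proof}
The product has modulus at most $(1+1/r)^{r/2}<2$, which gives the range of $t$. Its factors are independent and have mean $1$. So its conditional mean given $X_j$ is $1+\mathrm i\,g(X_j)/\sigma$, and $\E[t\mid X_j]=(1+g(X_j))/(1+2\sigma)$.
\end{proof}

Divide $\Q$ into $L^d$ congruent cubes, with $\bar n:=N/L^d\ge\log^2N$. By \eqref{counts} there are constants $c_0\le1$ and $C_0$ such that $G$ is contained in the event
\[
G'=\{c_0\bar n\le P_k,M_k\le C_0\bar n\text{ for all }k\}.
\]
Also, on $G$,
\begin{equation}\label{eff}
\sum_kn_k\ge(\alpha^*-o(1))N.
\end{equation}
The event $G'$ depends only on the counts. Given the counts, the particles in the cubes are independent samples from $p_k$ and $q_k$. We write $\E'$ for expectation given counts that satisfy $G'$. For each $\bu$, the function $\chi_{[\bm0,\bu]}$ is nonconstant on at most $dL^{d-1}$ cubes, which we call {\bf boundary cubes}. Only these contribute to its error.

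\begin{proposition}[Two schemes on a uniform mesh]\label{prop:mesh}
The following schemes select nothing outside $G'$, and take $a_k=n_k$ in every selected cube.
\begin{itemize}
\item[(a)] Selecting all cubes on $G'$ gives $\E N_A\ge(\alpha^*-o(1))N$ and $\cR\le C(L^{-2}+(NL)^{-1/2})$.
\item[(b)] There is a constant $C_1$ such that, if $\sigma:=C_1\sqrt{\bar n}/L\le1/2$, a random selection of cubes gives
\[
\E N_A\ge\frac{(\alpha^*-o(1))N}{1+2\sigma},\qquad\cR\le C(NL)^{-1/2},
\]
and $\E\,\cE(f)=0$ for all bounded measurable $f$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $Z_k(f)$ be the contribution of the cube $\Q_k$ to $N\cE(f)$.

(a) Let $f=\chi_{[\bm0,\bu]}$. Given the counts, the $Z_k(f)$ are independent. Each is the difference of two sums of $n_k$ independent indicators. Its variance is at most $n_k/2$, and its mean $n_k(p_k-q_k)(f)$ is $O(\bar n/L)$ by \eqref{ratio}. Summing over the boundary cubes, $N\cE(f)$ has mean $O(N/L^2)$ and variance $O(N/L)$. Now use \eqref{risk} and \eqref{eff}.

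(b) Put $g_k=\mathrm dq_k/\mathrm dp_k-1$. By \eqref{ratio}, we can choose $C_1$ so that $\sqrt{P_k}\,\|g_k\|_\infty\le\sigma$ on $G'$. Compute $t_k$ from the positive particles in $\Q_k$ by \eqref{t}, and select the cubes independently with probabilities $t_k$. Given the counts, $t_k$ is independent of the negative particles. Lemma \ref{lem:riesz} therefore gives
\begin{equation}\label{unb}
\E'Z_k(f)=n_k\,\E'\big[t_k(\hat p_k-\hat q_k)(f)\big]=n_k\,\frac{p_k((1+g_k)f)-q_k(f)}{1+2\sigma}=0.
\end{equation}
For $f=\chi_{[\bm0,\bu]}$, \eqref{hyper} and \eqref{ratio} give
\[
\E'Z_k(f)^2\le\frac{n_k}2+n_k^2\,\E'\big[((\hat p_k-\hat q_k)(f))^2\big]\le\frac{n_k}2+n_k^2\Big(\frac C{L^2}+\frac1{2n_k}\Big)\le C\bar n.
\]
The last step uses $\sigma\le1/2$. Given the counts, the $Z_k(f)$ are independent and centred, so $\E(N\cE(f))^2\le CdL^{d-1}\bar n\le CN/L$. The bound on $\E N_A$ follows from $\E't_k=1/(1+2\sigma)$ and \eqref{eff}.
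\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $\gamma_1$ so that $n\ge\gamma_1N^{2/(d+2)}$ implies $\Lambda\ge\max\{\Lambda_1,1\}$. Since $V(\ell)<\infty$, the two lower bounds follow from Propositions \ref{prop:bias} and \ref{prop:noise}.

For the upper bounds, take $L=\lfloor(c_0N/n)^{1/d}\rfloor\ge1$. Then $L\asymp1/h$ and $c_0\bar n\ge n$, so both schemes of Proposition \ref{prop:mesh} have cluster size at least $n$. If $\Lambda\ge1$, then $Nh^3\ge1$, that is, $\sqrt{h/N}\le h^2$. Scheme (a) then has $\cR\le Ch^2$ and $\E N_A\ge\alpha N$.

If $n\le\gamma_0N^{2/(d+2)}$, then $\sigma\le C\sqrt\Lambda$ is small for small $\gamma_0$. Choose $\gamma_0$ so that this upper bound is below both $1/2$ and $(\alpha^*-\alpha)/(4\alpha)$. Scheme (b) then has $\E N_A\ge\alpha N$ and $\cR\le C\sqrt{h/N}$.
\end{proof}

\subsection{Selection via bounding a global discrepancy}

The program \eqref{LP} does not use the probabilities \eqref{t}. We use them only to exhibit a good feasible point.

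\begin{proof}[Proof of Theorem \ref{thm:LP}]
Fix the particles and let $f=\chi_{[\bm0,\bu]}$. By the constraint, the mean of $N\cE(f)$ is at most $\tau$ in absolute value. A boundary cube with $n_k\ge1$ contributes variance at most $n_k/2$ from the matching and $1/4$ from the rounding. Hence
\begin{equation}\label{LPvar}
\E[(N\cE(f))^2\mid\mathcal X,\mathcal Y]\le\tau^2+\sum_{\text{boundary cubes}}n_k.
\end{equation}
The sum is at most $\min\{P,M\}$, and Minkowski's inequality gives \eqref{cert} as in \eqref{risk}. Under (A1) the sum has mean at most $CN/L$, which gives the bound on $\cR$.

It remains to count the deleted pairs. Let $t_k$ be as in the proof of Proposition \ref{prop:mesh}(b), where now $\sigma\to0$, and put
\[
Y_k(\bu)=t_kn_k(\hat p_k-\hat q_k)([\bm0,\bu]).
\]
Given counts in $G'$, these variables are independent, and they are centred by \eqref{unb}. We have $0\le t_k\le1$ and $n_k|(p_k-q_k)([\bm0,\bu])|\le C\bar n/L\le C\sqrt{\bar n}$. By Hoeffding's inequality, $|Y_k(\bu)|$ exceeds $C\sqrt{\bar n}+z$ with probability at most $2e^{-z^2/n_k}$. So $Y_k(\bu)$ is sub-Gaussian with variance factor $C\bar n$. Summing over the boundary cubes, the conditional probability of $|\sum_kY_k(\bu)|>\tau/2$ is at most
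\[
2\exp(-c\tau^2L/N)=2\exp(-c\log^2N).
\]
With probability tending to $1$, the sum is therefore at most $\tau/2$ in absolute value for all $\bu\in\Q\cap N^{-3}\mathbb Z^d$.

With probability $1-O(1/N)$, no coordinate slab of this grid contains two particles. Each particle has a coefficient of modulus at most $1$ in $\sum_kY_k(\bu)$. Rounding $\bu$ to the grid then changes the sum by at most $d\le\tau/2$.

Thus $(t_k)$ is feasible with probability tending to $1$. On $G$ its objective value is at least $\frac{1-2\sigma}{1+2\sigma}(\alpha^*-o(1))N$, so $\liminf\E N_A/N\ge\alpha^*$. The reverse inequality follows from $\cR\to0$, as noted in Section \ref{sec:main}.
\end{proof}

\section{An example in high dimensions}\label{sec:ex}

In Theorem \ref{thm:curse} the log-ratio is a multiple of $f_1$ plus a constant. The local bias of Lemma \ref{lem:J} can then be computed, and the dependence on $d$ can be tracked.

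\begin{proof}[Proof of Theorem \ref{thm:curse}]
Put $\beta=d^{-1/2}$, $b=\beta/(12+\beta^2)$ and $W(R)=\sum_jw_j(R)^2$. Tilting the uniform law on an interval of length $w\le1$ by $e^{\beta x}$ shifts its mean by $\frac w2(\coth z-1/z)$, where $z=\beta w/2$. The expansion $\coth z-1/z=\sum_{i\ge1}2z/(z^2+\pi^2i^2)$ shows that this difference lies between $\frac z3(1+z^2/\pi^2)^{-1}$ and $\frac z3$. Hence
\begin{equation}\label{shift}
bW(R)\le(p_R-q_R)(f_1)\le\beta W(R)/12.
\end{equation}
The case $R=\Q$ gives the assertion on deletion without clustering. Also
\[
\int p^2=\Big(\frac\beta2\coth\frac\beta2\Big)^d\le\Big(1+\frac{\beta^2}{12}\Big)^d\le e^{1/12},
\]
so $\int\min\{p,q\}\ge1-\frac12(e^{1/12}-1)^{1/2}>0.85$.

Let $H=dN_{tot}^3$. There are at most $H^{2d}$ closed bins of positive volume with corners in $H^{-1}\mathbb Z^d$. For each of them, each of the inequalities
\begin{gather*}
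(\hat p_R-p_R)(f_1)\ge-\sqrt{\frac{W(R)\Gamma}{2P_R}},\qquad(\hat q_R-q_R)(f_1)\le\sqrt{\frac{W(R)\Gamma}{2M_R}},\\
M_R\le2M\lambda(R)+\Gamma
\end{gather*}
fails with probability at most $e^{-\Gamma}=H^{-2d-1}$. The first two are required only when the count is positive. They follow from Hoeffding's inequality given the count, because all coordinates of the particles in $R$ are independent. The third follows from $\E e^{M_R}\le e^{(e-1)M\lambda(R)}$. The probability that two particles share a coordinate slab of the grid is at most $deN_{tot}^2/(2H)$. All these exceptional events together have probability at most $3/H+e/(2N_{tot})\le3/N_{tot}$. Assume that none occurs.

For each selected bin with $a_k>0$, let $R_k$ be the smallest grid bin that contains its particles. A particle outside $\Q_k$ lies above all of these particles, or below all of them, in some coordinate. It shares no slab with them, so it lies outside $R_k$. Thus $R_k$ and $\Q_k$ contain the same particles. Using $a_k\le n_k$, \eqref{shift} and the arithmetic--geometric mean inequality, we get
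\begin{equation}\label{cell}
a_k(\hat p_k-\hat q_k)(f_1)\ge ba_kW(R_k)-\sqrt{2a_kW(R_k)\Gamma}\ge(1-\varepsilon)ba_kW(R_k)-\frac\Gamma{2\varepsilon b}.
\end{equation}
Next, $W(R_k)\ge d\lambda(R_k)^{2/d}$ and $\lambda(R_k)\ge(a_k-\Gamma)_+/(2M)$. Jensen's inequality gives
\[
\sum_ka_kW(R_k)\ge\frac{d\,(N_A-K\Gamma)_+^{1+2/d}}{(2KM)^{2/d}}\ge dN_A\Big(\frac{N_A}{2KM}\Big)^{2/d}-2dK\Gamma.
\]
The last step uses $N_A\le M$ and $(1-x)_+^{1+2/d}\ge1-2x$ for $x\ge0$. Sum \eqref{cell} over $k$. Since $bd=\sqrt d/(12+1/d)$ and $1/(2b)\le6.25\sqrt d$, the negative terms total at most $(6.25/\varepsilon+1/6)\sqrt d\,K\Gamma$. This proves \eqref{curse}.
\end{proof}

\section{Conclusion and discussion}\label{sec:con}

Under (A1) and (A2), the accuracy of clustering followed by random matching is decided by the critical cluster size $N^{2/(d+2)}$. Above it, no adaptive choice of bins improves on the order of a uniform mesh. Below it, the bias can be removed and only the noise of the matching remains, which is smaller than $N^{-1/2}$. The stopping rule of SPADE halts too early to reach the second regime, while the global constraint \eqref{LP} reaches it up to a logarithm. The size of that program is exponential in $d$, and we make no claim about its practical cost.

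Several questions remain. Theorem \ref{thm:main} does not cover the window $\gamma_0<n/N^{2/(d+2)}<\gamma_1$, and we do not know whether the transition occurs at a single constant. Our unbiased scheme skips some cubes, and we do not know whether its rate can be reached by a partition of $\Q$ with complete annihilation in every bin. Finally, our probabilistic results concern independent particles with overlapping densities. They do not cover the correlated particles of a branching random walk, or the experiments of \cite{SX}, in which the position of a particle determines its sign.

\end{document}
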